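# Interpolation in Generalized Belief Transport Can Require Exponentially Many Belief Reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Belief Transport (GBT) places Bayesian, cooperative and discriminative learners in one three-parameter cube, and its continuity has been proposed as a way to move gradually between them. We show that this move can be exponentially long, whichever route is taken. For $n,m\ge 12$ we construct a problem with $n$ data and $m$ hypotheses in which the posterior given one datum swings between two hypotheses at least $\binom{n+m}{n}^{1/48}$ times. This happens along every path from the Bayesian learner to the cooperative or discriminative learner that keeps the entropic parameter positive before its endpoint. The same bound holds for any target whose two marginal penalties are positive. Its logarithm is optimal up to a constant factor when at least one penalty is finite, and up to a logarithmic factor otherwise. The examples have very uneven marginals, and we prove that they must. With uniform marginals a detour has polynomially many reversals, but any prescribed interior path that is not contained in a ray can still have exponentially many.

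## 1 Introduction and Materials

**Generalized Belief Transport.** A GBT learner [Wang et al., 2023] builds a joint weighting of data and hypotheses, and reads its posterior from the row of the observed datum. Three parameters set the importance of entropy, of matching the data distribution, and of matching the prior.

Formally, a *problem* consists of a cost $C\in\mathbb R_{\ge0}^{n\times m}$, a data distribution $\eta$ and a prior $\theta$, where $n,m\ge2$ and all entries of $\eta,\theta$ are positive. The learner $\epsilon=(\epsilon_P,\epsilon_\eta,\epsilon_\theta)$ uses the unbalanced optimal transport plan

$$P^\epsilon=\arg\min_{P\ge0}\ \langle C,P\rangle-\epsilon_PH(P)+\epsilon_\eta\mathrm{KL}(P\mathbf 1|\eta)+\epsilon_\theta\mathrm{KL}(P^T\mathbf 1|\theta).\tag{1}$$

Here $H(P)=-\sum(P_{ij}\ln P_{ij}-P_{ij})$ and $\mathrm{KL}(p|w)=\sum(p_i\ln(p_i/w_i)-p_i+w_i)$, and an infinite coefficient means a constraint. The posterior $\pi_d^\epsilon$ given datum $d$ is the normalized row $d$ of $P^\epsilon$. The Bayesian learner is $(1,0,\infty)$, the cooperative learner is $(1,\infty,\infty)$, and the discriminative learner is $(0,\infty,\infty)$. Propositions 2 and 3 of [Wang et al., 2023] give:

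**Proposition S.1.** *The plan $P^\epsilon$ is continuous on $\mathcal E=(0,\infty)\times[0,\infty]^2$.*

**Model Interpolation.** Wang et al. [2023] use continuity to motivate a gradual passage from Bayesian to discriminative learning. Their supplement tries two curves and raises the question of choosing better ones. We ask whether continuity can be strengthened to a guarantee that some curve changes the posterior only moderately often.

A *path* is a continuous map $\gamma$ from an interval to $\mathcal E$. Plans need not be unique at $\epsilon_P=0$, so a path to the discriminative learner means one that converges to it. The number of *reversals* $\mathrm{Rev}_d(\gamma)$ is the supremum of those $r$ for which there are $s_0<\dots<s_r$ with

$$\big\|\pi_d^{\gamma(s_k)}-\pi_d^{\gamma(s_{k-1})}\big\|_{TV}\ge\tfrac12\qquad(k=1,\dots,r).$$

It is at most twice the total variation length of the posterior curve. As in Proposition S.1, the problem stays fixed while the learner moves. For a target learner $\epsilon^*$, put

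$$\rho_{n,m}(\epsilon^*)=\sup_{C,\eta,\theta,d}\ \inf_\gamma\ \mathrm{Rev}_d(\gamma),$$

where $\gamma$ runs over paths from the Bayesian learner to $\epsilon^*$. Thus the path is chosen with full knowledge of the problem and the datum.

**Results.** Let $n,m\ge12$ and $B=\binom{n+m}{n}$. Theorem 6 gives the following bounds for a fixed target.

| Target | $\rho_{n,m}$ |
|---|---|
| $\epsilon_\eta=0$ or $\epsilon_\theta=0$ | at most $6m$ |
| both positive, at least one finite | $B^{\Theta(1)}$ |
| both infinite (cooperative, discriminative) | between $B^{1/48}$ and $(nm)^{O(\min(n,m))}$ |

The lower bound (Theorem 3) encloses the target in exponentially many shells. On consecutive shells the learner is 99% sure of different hypotheses. The construction uses large costs and very uneven marginals. Propositions 4 and 5 show that uneven marginals are necessary, and Section 3 treats uniform ones.

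**Earlier Work.** The limit of the entropic path as $\epsilon_P\to0$ is studied by Cominetti and San Martín [1994] and Weed [2018], and in the unbalanced case by Nenna et al. [2025]. Chapel et al. [2021] compute the piecewise linear path for quadratic marginal penalties. González-Sanz et al. [2024] show that supports need not be monotone under quadratic regularization.

Exponential lower bounds are known for minimum cost flows [Zadeh, 1973], support vector machines [Gärtner et al., 2012], the Lasso [Mairal and Yu, 2012] and central paths [Allamigeon et al., 2018]. These bound the pieces or the curvature of one prescribed path. We count large changes of a smooth solution along all paths at once, and know of no earlier bound of this kind for (1).

Two techniques are borrowed. Comparing a smooth curve with its tropical limit follows Allamigeon et al. [2018]. Multiplying oscillations by repeated folding is familiar from neural networks [Telgarsky, 2016].

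## 2 Proofs

**Notations.** Rows and columns are *nodes*. The rows form one *side* and the columns the other, and $N=n+m$. A node $x$ has a *weight* $w_x$, its entry of $\eta$ or $\theta$, and a *mass* $p_x$, its row or column sum in the plan. For nodes on opposite sides we write $C_{xy}$ and $P_{xy}$ in either order. Put

$$\tau=\epsilon_P,\quad\alpha=1/\epsilon_\eta,\quad\beta=1/\epsilon_\theta,\quad a=\frac1{1+\tau\alpha},\quad b=\frac1{1+\tau\beta}.$$

Let $(\sigma_x,\kappa_x)$ be $(\alpha,a)$ for a row and $(\beta,b)$ for a column. We call $\kappa_x$ the *gain*.

The optimality conditions for (1) (see [Chizat et al., 2018]) provide potentials $\phi_x$ with

$$P_{xy}=\exp\big((\phi_x+\phi_y-C_{xy})/\tau\big),\qquad p_x=w_x\exp(-\sigma_x\phi_x),$$

where the second equation is replaced by $\phi_x=0$ if $\sigma_x=\infty$. Let $S_x=-\tau\ln\sum_y\exp((\phi_y-C_{xy})/\tau)$. Since $p_x=\exp((\phi_x-S_x)/\tau)$, we obtain

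$$\phi_x=\kappa_x(\tau\ln w_x+S_x),\tag{2}$$

$$\ln p_x=\kappa_x(\ln w_x-\sigma_xS_x)\qquad(\sigma_x<\infty).\tag{3}$$

If $x$ sends at least half of its mass to a set $A$ on the other side, then

$$0\le\min_{y\in A}(C_{xy}-\phi_y)-S_x\le\tau\ln(2|A|).\tag{4}$$

For $R\ge1$, let $U_R=\{\epsilon\in\mathcal E:\max(\tau,\alpha,\beta)\le R\}$. This set is connected and contains the cooperative learner. On it, both gains are at least $1/(2R^2)$.

A *network* is a partition of the nodes into layers $V_0,\dots,V_K$, together with the following data.

- The *core* $V_0$ meets both sides. The *parents* of a core node are the core nodes on the other side.
- Each later layer lies on one side. Each of its nodes has a nonempty set of parents, taken from the other side in earlier layers.
- The cost between a node and each of its parents is prescribed. So are the ratios of weights of nodes in the same layer and on the same side.

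A learner *respects* the network if every node sends at least $0.999$ of its mass to its parents. In that case (2) and (4) express each potential, up to a bounded error, through those of its parents.

**Lemma 1.** *For every network and every $R\ge1$, the remaining costs and weights can be chosen so that all learners in $U_R$ respect the network.*

*Proof.* Put $W_k=V_0\cup\dots\cup V_k$ and $\delta=1/2000$. Consider the weaker property

(H) for every $k$, each node of $V_k$ sends at least half of its mass to $W_k$.

We make the choices layer by layer so that (H) implies respect, and then show that (H) holds throughout $U_R$.

Fix a core row and a core column, and let $\bar x$ denote the one on the side of $x$. Call a quantity *controlled* if it is bounded over all $\epsilon\in U_R$ satisfying (H), by a number independent of the choices not yet made. Scale the core weights to sum to 1 on each side. We normalize the weights of each side at the end, which does not change the ratios $w_x/w_{\bar x}$.

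**Step 1: the core.** For $x\in V_0$, (H) and (4) show that $|S_x-S_{\bar x}|$ is at most the largest core cost plus $R\ln(2N)$. By (2) and (3), both $\phi_x-\phi_{\bar x}$ and $\ln(p_x/p_{\bar x})$ are controlled. By (H), the total masses of the core rows and of the core columns are within a factor 2. Hence $\ln(p_x/p_y)$ is controlled for all $x,y\in V_0$.

**Step 2: a new layer.** Suppose that $\phi_x-\phi_{\bar x}$ and $\ln(p_x/p_y)$ are controlled for all $x,y\in W_{k-1}$. Give a common cost $G_k$ to every pair $x\in V_k$, $y\in W_{k-1}$ on opposite sides for which $y$ is not a parent of $x$. If $y'$ is a parent of $x$, then

$$P_{xy}/P_{xy'}=\exp\big((\phi_y-\phi_{y'}+C_{xy'}-G_k)/\tau\big).$$

Since $\tau\le R$, we can fix $G_k$ so that this ratio is at most $\delta/N$ under (H).

Now (H) and (4) show that $S_x-S_{\bar x}$ is controlled for $x\in V_k$, although the weights of $V_k$ have not yet been chosen. These weights are prescribed up to a common factor $\omega_k$. For $\omega_k<1$, equation (3) gives

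$$\ln(p_x/p_{\bar x})\le\frac{\ln\omega_k}{2R^2}+\text{a controlled quantity}.$$

Fix $\omega_k$ so small that, under (H), $p_x\le(\delta/N)p_y$ for all $x\in V_k$ and $y\in W_{k-1}$. Require also that each new weight be at most $1/(4N)$ times each earlier weight. Equations (2) and (3) now give the induction hypothesis on $W_k$.

**Step 3: connectedness.** Suppose that (H) holds in the finished problem. Each node sends at most a fraction $\delta$ of its mass to later layers, and at most a fraction $\delta$ to earlier nodes other than its parents. So the learner respects the network.

By Proposition S.1, the subset of $U_R$ where (H) holds is closed. It is also open, because on it the fraction $1/2$ improves to $0.999$. It contains $(1,\infty,\infty)$: there masses equal weights, and after normalization each later weight is at most $1/(2N)$ times each earlier one. Since $U_R$ is connected, (H) holds everywhere on it. □

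We next describe layers whose parent costs are proportional to a large number $L$. The number of nodes is fixed. Let $U$ be a set of learners that respect the final network, with $\tau$ bounded and both gains at least $\kappa_0>0$. The error in (4) is then bounded independently of $L$. Terms $o(1)$ tend to zero as $L\to\infty$, uniformly on $U$.

A *signal* is a function $z=(\phi_x-\phi_{x'})/L$, where $x,x'$ lie on one side. It is continuous in $\epsilon$, since $\phi_x-\phi_{x'}=\tau\ln(P_{xy}/P_{x'y})+C_{xy}-C_{x'y}$. It *crosses* $[\lambda,\lambda']$ $r$ times along a path if, at $r+1$ successive points, it is alternately at most $\lambda$ and at least $\lambda'$, starting with either.

**Lemma 2.** *Let $z$ be a signal, let $I$ be a compact interval of positive length independent of $L$, and let $q\ge2$. Each of the following additions produces a signal $z'$ on its last two nodes.*

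*(a) Copy: a layer of two nodes on the other side.*

*(b) Fold: a layer of $q+1$ nodes on the other side, followed by a layer of two nodes on the side of $z$.*

*There is $\nu>0$, depending only on $I,q,\kappa_0$, such that the following holds for large $L$. Along any path in $U$ on which $z$ crosses $I$ $r$ times, $z'$ crosses $[-\nu,\nu]$ $r$ times in case (a) and $qr$ times in case (b).*

*Proof.* Let $z=(\phi_x-\phi_{x'})/L$. Weights are equal within each new layer.

**Copy.** Let $\lambda$ be the midpoint of $I$. Give $y$ the single parent $x'$ at cost 0, and give $y'$ the single parent $x$ at cost $L\lambda$. By (2) and (4),

$$z'=(\phi_y-\phi_{y'})/L=\kappa_y(z-\lambda)+o(1).$$

So we may take $\nu=\kappa_0|I|/4$.

**Fold.** Let $\lambda_0<\dots<\lambda_q$ divide $I$ into steps of length $\Delta$. For $0\le l\le q$, give $y_l$ the parent $x$ at cost $L\lambda_l$ and the parent $x'$ at cost 0. If $\kappa$ is the gain of this layer, then

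$$-\phi_{y_l}/L=c+\kappa(z-\lambda_l)_++o(1),$$

where $c$ does not depend on $l$.

The next layer consists of $x_{\rm even}$ and $x_{\rm odd}$. Their parents are the $y_l$ with $l$ even and odd respectively, at costs $Ll\kappa_0\Delta/2$. For each of these two nodes,

$$S/L=c+\min_l\big\{l\kappa_0\Delta/2+\kappa(z-\lambda_l)_+\big\}+o(1),$$

with the minimum taken over its own parity. When $z=\lambda_k$, the expression in braces is at least $(k+|k-l|)\kappa_0\Delta/2$, with equality for $l=k$. Hence $z'=(\phi_{x_{\rm odd}}-\phi_{x_{\rm even}})/L$ satisfies

$$(-1)^kz'\ge\kappa_0^2\Delta/2-o(1)\qquad\text{whenever }z=\lambda_k.$$

Take $\nu=\kappa_0^2\Delta/4$. During each crossing of $I$, the signal $z$ takes the values $\lambda_0,\dots,\lambda_q$ in order or in reverse order. This gives $q$ crossings by $z'$. Each crossing of $I$ ends at the value where the next begins, so the counts add. □

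Adding a common constant to all parent costs of a layer changes none of these differences. We use this to make all costs nonnegative.

**Theorem 3.** *Let $R\ge1$ and $R'=128R^5$. Let $q\ge2$ and $J\ge1$ be integers with*

$$\min(n,m)\ge2J+5,\qquad\max(n,m)\ge(q+1)J+6.\tag{5}$$

*There are an $n\times m$ problem, a datum $d$ and hypotheses $h_+,h_-$ with the following property. Every path that meets both $U_R$ and $\mathcal E\setminus U_{R'}$ passes successively through $q^J+1$ learners at which, alternately, $\pi_d(h_+)\ge0.99$ and $\pi_d(h_-)\ge0.99$.*

*Proof.* We describe a network, and complete it by Lemma 1 so that it is respected on $U=U_{R'}$. Every path in the statement has a subpath in $U$ that joins a point of $U_R$ to a point where $\max(\tau,\alpha,\beta)=R'$. We first build a signal that distinguishes the two ends of every such subpath.

**Step 1: detecting $\alpha$ and $\beta$.** The core has rows $x_1,x_2$ of equal weight and columns $y_1,y_2$ with $w_{y_2}/w_{y_1}=e^L$. Its costs are $C_{x_iy_i}=0$ and $C_{x_iy_j}=L$ for $i\ne j$. Put

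$$X=\phi_{x_1}-\phi_{x_2},\qquad Y=\phi_{y_2}-\phi_{y_1},\qquad\psi(s)=\max(-L,\min(s,L)).$$

Equations (2) and (4) give

$$(1+\tau\alpha)X=\psi(Y)+e_1,\qquad(1+\tau\beta)Y=\tau L+\psi(X)+e_2,\qquad|e_1|,|e_2|\le2\tau.\tag{6}$$

Let $L\ge8$. Adding the two equations yields

$$\tau(\alpha X+\beta Y)+(X-\psi(X))+(Y-\psi(Y))\in[\tau L/2,\ 3\tau L/2].\tag{7}$$

We claim that $Y>0$. If $Y\le0$, the first equation of (6) gives $X\ge Y-2\tau$, and so $\psi(X)\ge Y-2\tau$. The second then gives $Y\ge(1+\tau\beta)Y\ge Y+\tau(L-4)$, a contradiction.

If $X\ge0$, all terms in (7) are nonnegative, so $\alpha X\le3L/2$ and $\beta Y\le3L/2$. Also $X\le\min(Y,L)+2\tau$ by (6). Therefore, throughout $U$,

$$X/L\le\min\Big\{1,\ \frac{3}{2\max(\alpha,\beta)}\Big\}+o(1),\tag{8}$$

the case $X<0$ being trivial.

On $U_R$ we have $\max(X,Y)\ge L/(4R)$, since otherwise the left side of (7) is less than $\tau L/2$. Together with (6) and $a\ge1/(2R^2)$, this gives

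$$X/L\ge\frac1{8R^3}-o(1)\qquad\text{on }U_R.\tag{9}$$

**Step 2: detecting $\tau$.** Add a layer of two columns $y,y'$, with single parents $x_2,x_1$ respectively at cost 0, and with $w_y/w_{y'}=\exp(-L/(16R^4))$. Its signal is

$$z=(\phi_y-\phi_{y'})/L=b\Big(\frac XL-\frac{\tau}{16R^4}\Big)+o(1).$$

On $U_R$, (9) gives $z\ge1/(32R^5)-o(1)=4/R'-o(1)$. If $\tau=R'$, (8) gives $z\le o(1)$. If $\max(\alpha,\beta)=R'$, it gives $z\le3/(2R')+o(1)$. So for large $L$ the signal crosses $[2/R',3/R']$ along every subpath under consideration.

**Step 3: folding.** If $n\le m$, copy the signal to the rows. Apply $J$ folds in succession. If the resulting signal is on the rows, copy it to the columns. By Lemma 2 we obtain columns $h_+,h_-$ whose signal $z^*$ crosses an interval $[-\nu,\nu]$ at least $q^J$ times, with $\nu$ independent of $L$.

Add a row $d$ with parents $h_+,h_-$ at cost 0. Then

$$\pi_d(h_+)+\pi_d(h_-)\ge0.999,\qquad\pi_d(h_+)/\pi_d(h_-)=\exp(Lz^*/\tau).$$

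Since $\tau\le R'$, the required alternation holds for large $L$.

We have used at most $2J+5$ nodes on the smaller side and at most $(q+1)J+6$ on the larger. Add any remaining nodes as one-node layers with a core parent. All error bounds depend only on $N,R,q,J$ and $L$, so we may fix $L$ first and then apply Lemma 1. □

For $n=m\ge11$, the choice $q=4$ gives $4^{\lfloor(n-6)/5\rfloor}$ reversals.

For the upper bounds we use $(\tau,a,b)$ as coordinates on $\mathcal E$. A *ray* is a line on which $(a,b)$ is fixed, parametrized by $t=1/\tau\in(0,\infty)$. By Proposition 1 of [Wang et al., 2023], moving along a ray is the same as rescaling the cost. Write $u_i=\phi_i/\tau$ for rows and $v_j=\phi_j/\tau$ for columns, so that $\ln P_{ij}=u_i+v_j-tC_{ij}$.

**Proposition 4.** *Let $\gamma$ be a ray with $ab<1$, and let $\Lambda=-\ln(\min_i\eta_i\cdot\min_j\theta_j)$. For every problem and datum,*

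$$\mathrm{Rev}_d(\gamma)\le\frac{nm}{(1-ab)^2}\min\big\{6B^2\ln(nm),\ 48\Lambda\big\}.$$

*Proof.* Equation (2) reads

$$u_i=a\Big(\ln\eta_i-\ln\sum_je^{v_j-tC_{ij}}\Big),\qquad v_j=b\Big(\ln\theta_j-\ln\sum_ie^{u_i-tC_{ij}}\Big).$$

Its tropical version is

$$\bar u_i=a\big(\ln\eta_i-\max_j(\bar v_j-tC_{ij})\big),\qquad\bar v_j=b\big(\ln\theta_j-\max_i(\bar u_i-tC_{ij})\big).\tag{10}$$

In each system, substituting one equation into the other gives a contraction with factor $ab$ in the maximum norm. So both solutions are unique, and $(u,v)$ is smooth in $t$ by the implicit function theorem.

**Step 1: counting tropical pieces.** Let $\mu(i)$ be the least maximizing $j$ in (10), and let $\tilde\mu(j)$ be the least maximizing $i$. For a given pair $(\mu,\tilde\mu)$, the system becomes linear and has a unique solution, which is affine in $t$. The pair occurs exactly when this solution satisfies certain affine inequalities, hence on an interval.

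The map $\mu$ is determined by its histogram $(|\mu^{-1}(j)|)_j$. This is the usual count of regions of a tropical hyperplane arrangement (cf. [Develin and Sturmfels, 2004]), and we include the argument. Let $\mu$ and $\mu'$ arise from $g=\bar v/t$ and $g'=\bar v'/t'$ and have the same histogram. Summing the inequalities

$$g_{\mu(i)}-C_{i\mu(i)}\ge g_{\mu'(i)}-C_{i\mu'(i)}$$

gives $\sum_iC_{i\mu(i)}\le\sum_iC_{i\mu'(i)}$. By symmetry the two sums are equal, so every inequality is an equality. Thus $\mu'(i)$ is a maximizer for $g$, and $\mu(i)\le\mu'(i)$. By symmetry again, $\mu=\mu'$.

The same holds for $\tilde\mu$. So there are at most $\binom{N-1}{n}\binom{N-1}{m}\le B^2/4$ intervals.

**Step 2: length on one piece.** Put $\xi=u-\bar u$ and $\zeta=v-\bar v$. Define the slacks

$$\ell_{ij}=\max_k(\bar v_k-tC_{ik})-(\bar v_j-tC_{ij}),\qquad\ell'_{ij}=\max_k(\bar u_k-tC_{kj})-(\bar u_i-tC_{ij}).$$

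They are nonnegative and affine on the piece. Moreover $\min_j\ell_{ij}=\min_i\ell'_{ij}=0$, and

$$\xi_i=-a\ln\sum_je^{\zeta_j-\ell_{ij}},\qquad\zeta_j=-b\ln\sum_ie^{\xi_i-\ell'_{ij}}.\tag{11}$$

It follows that $\|\xi\|_\infty,\|\zeta\|_\infty\le E:=\ln(nm)/(1-ab)$, and $E\ge1$.

Let $\pi$ and $\pi'$ be the row-normalized and column-normalized plans. Since $\pi_{ij}\propto e^{\zeta_j-\ell_{ij}}$ within row $i$, we have $\pi_{ij}\le\min(1,e^{2E-\ell_{ij}})$. The same bound holds for $\pi'$ with $\ell'$. Put

$$\Omega=\sum_{ij}\big(\pi_{ij}|\dot\ell_{ij}|+\pi'_{ij}|\dot\ell'_{ij}|\big).$$

Each slack is monotone on the piece, so

$$\int\Omega\,dt\le2nm\int_0^\infty\min(1,e^{2E-s})\,ds=2nm(2E+1)\le6nmE.$$

Differentiating (11) gives $\|\dot\zeta\|_\infty\le ab\|\dot\zeta\|_\infty+\Omega$. Therefore

$$\tfrac12\|\dot\pi_d\|_1\le\sum_j\pi_{dj}|\dot\zeta_j-\dot\ell_{dj}|\le\frac{2\Omega}{1-ab}.$$

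So the piece has total variation length at most $12nmE/(1-ab)$. Multiplying by $2\cdot B^2/4$ gives the first bound.

**Step 3: the second bound.** Delete $\ln\eta_i$ and $\ln\theta_j$ from (10). Its solution is then proportional to $t$, so there is only one piece. Equations (11) acquire the constants $a\ln\eta_i$ and $b\ln\theta_j$, which vanish on differentiation. Since $\Lambda\ge\ln(nm)$, Step 2 applies with $E=2\Lambda/(1-ab)$. □

**Proposition 5.** *Let $\gamma$ be the ray $a=b=1$. For every problem and datum,*

$$\mathrm{Rev}_d(\gamma)\le\min\Big\{(nm)^{O(\min(n,m))},\ \frac{2\ln\min(n,m)}{\eta_d}\Big\},$$

*where the implied constant is absolute.*

*Proof.* Write $P(t)$ for the plan. Its marginals are $\eta$ and $\theta$. Put $\delta=1/(100Nnm)$.

**Step 1: classes.** We partition $(0,\infty)$ into $(nm)^{O(\min(n,m))}$ classes with the following property. If $t_1,t_2$ lie in one class and $e,f$ are matrix positions, then

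$$P_f(t_1)\le P_e(t_1)\quad\Longrightarrow\quad\Big|\frac{P_f(t_2)}{P_e(t_2)}-\frac{P_f(t_1)}{P_e(t_1)}\Big|\le\delta.\tag{12}$$

This claim is symmetric in rows and columns, so assume $n\le m$. Let $\delta'=\delta/(10N)$ and $\Gamma=\delta'\mathbb Z\cap[-1/\delta',1/\delta']$. The functions $s_{ij}=u_i-tC_{ij}$ are affine in $(t,u)\in\mathbb R^{n+1}$, and

$$\ln P_{ij}=\ln\theta_j+s_{ij}-\ln\sum_k\exp s_{kj}.$$

First compare every difference $s_{ij}-s_{kj}$ with every point of $\Gamma$. The outcomes fix a maximizing index in each column $j$, and they fix each $\exp(s_{ij}-\max_ks_{kj})$ to within $\delta'$. Given these outcomes, each $\ln P_e$ is therefore within $n\delta'$ of a fixed affine function $\hat s_e(t,u)$.

Next compare every $\hat s_f-\hat s_e$ with every point of $\Gamma$. A class consists of those $t$ with the same outcomes in both rounds. The two ratios in (12) are then either both at most $2\delta'$, or have logarithms within $(4n+1)\delta'$ of each other. In either case (12) holds.

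Each round uses $(nm)^{O(1)}$ hyperplanes in $\mathbb R^{n+1}$, and $K$ hyperplanes have at most $(2K+1)^{n+1}$ sign patterns. This proves the count.

**Step 2: an almost feasible interpolation.** Let $t_1<t_2$ lie in one class, and let $t=(1-s)t_1+st_2$ with $0\le s\le1$. The entrywise product $Q=P(t_1)^{1-s}P(t_2)^s$ is a diagonal scaling of $\exp(-tC)$. For a matrix $A$ and a set $Z$ of nodes, put

$$F_Z(A)=\sum_{i\in Z,\ j\notin Z}A_{ij}-\sum_{i\notin Z,\ j\in Z}A_{ij}.$$

This equals the total of the row sums in $Z$ minus the total of the column sums in $Z$, so it depends only on the marginals.

Let $T$ be a maximum weight spanning tree of the complete bipartite graph with weights $P(t_1)$. For $e\in T$, let $Z_e$ be the component of $T-e$ that contains the row of $e$. Put $M_e=F_{Z_e}(P(t_1))=F_{Z_e}(P(t_2))$.

Every position $f$ crossing this cut has $P_f(t_1)\le P_e(t_1)$, and $Q_f/Q_e$ lies between the two ratios in (12). Hence both $F_{Z_e}(Q)/Q_e$ and $M_e/P_e(t_2)$ are within $nm\delta$ of $M_e/P_e(t_1)$. Also $M_e/Q_e$ lies between $M_e/P_e(t_1)$ and $M_e/P_e(t_2)$. Thus

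$$|F_{Z_e}(Q)-M_e|\le2nm\delta\,Q_e.$$

Form $\tilde P$ by adding $M_e-F_{Z_e}(Q)$ to $Q_e$ for each $e\in T$. Since $e$ is the only tree edge across its cut, $F_{Z_e}(\tilde P)=M_e$ for all $e\in T$. The indicators of the sets $Z_e$ and of the full node set span $\mathbb R^N$, and $F$ vanishes on the full set. So $\tilde P$ has marginals $\eta$ and $\theta$. Moreover $|\ln(\tilde P_f/Q_f)|\le4nm\delta$ for every $f$.

**Step 3: comparison with the true plan.** Write $P_{ij}(t)=Q_{ij}\exp(\chi_i-\chi_j)$, and sort the $N$ numbers $\chi_x$. Suppose two consecutive values differ by more than $4nm\delta$, and let $Z$ be the set of nodes above the gap. Then $P(t)>\tilde P$ at the positions counted positively in $F_Z$, and $P(t)<\tilde P$ at those counted negatively. At least one such position exists, so $F_Z(P(t))>F_Z(\tilde P)$. This is impossible because the marginals agree.

Hence $\max\chi-\min\chi\le4Nnm\delta=0.04$, and the normalized rows $d$ of $P(t)$ and $Q$ are within $0.05$ in total variation. Apply (12) with $e$ the largest entry in row $d$ of $P(t_1)$. It shows that the normalized rows $d$ of $Q$ and $P(t_1)$ are within $m\delta$.

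So $\pi_d$ stays within $0.1$ of $\pi_d(t_1)$ on all of $[t_1,t_2]$. No two points of a sequence of reversals can therefore lie in one class. This gives the first bound.

**Step 4: the second bound.** Let $t_1<t_2$ be arbitrary and $P_k=P(t_k)$. Since the marginals agree,

$$\mathrm{KL}(P_2|P_1)=H(P_1)-H(P_2)+t_1\langle C,P_2-P_1\rangle.$$

Adding the same identity with the indices exchanged shows that $\langle C,P_2-P_1\rangle\le0$. The chain rule and Pinsker's inequality now give

$$H(P_1)-H(P_2)\ge\mathrm{KL}(P_2|P_1)\ge2\eta_d\|\pi_d(t_2)-\pi_d(t_1)\|_{TV}^2.$$

Each reversal thus lowers the entropy by at least $\eta_d/2$. The entropies of two couplings of $\eta$ and $\theta$ differ by at most $\ln\min(n,m)$. □

**Theorem 6.** *Let $n,m\ge12$. Let $\epsilon^*\in\mathcal E$ have gains $a,b$, or let $\epsilon^*$ be the discriminative learner, for which we put $a=b=1$.*

*(i) If $ab=0$, then $\rho_{n,m}(\epsilon^*)\le6m$.*

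*(ii) If $0<ab<1$, then $B^{1/48}\le\rho_{n,m}(\epsilon^*)\le8m+2+6B^2nm\ln(nm)/(1-ab)^2$.*

*(iii) If $ab=1$, then $B^{1/48}\le\rho_{n,m}(\epsilon^*)\le(nm)^{O(\min(n,m))}$.*

*Moreover, every problem admits a path from the Bayesian learner to $\epsilon^*$ with at most $8m+2$ more reversals than the ray with gains $a,b$.*

*Proof.* **Lower bound.** If $ab>0$, there is $R$ such that every path to $\epsilon^*$ meets $U_R$. The Bayesian learner has $\alpha=\infty$, so it lies outside $U_{R'}$.

Let $k=\min(n,m)$ and $M=\max(n,m)$. Take $J=\lfloor k/6\rfloor$ and $q=\lfloor3M/k\rfloor-1$. Then (5) holds, $J\ge k/12$, and $q\ge\max(2,M/k)$. Since $B\le(2eM/k)^k\le q^{4k}$, Theorem 3 gives at least $q^J\ge B^{1/48}$ reversals.

**Upper bounds.** In a one-parameter exponential family on $m$ points, each probability is log-concave in the parameter, hence unimodal. Such a family has total variation length at most $m$. In the coordinates $(\tau,a,b)$, follow the four segments

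$$(1,0,1)\to(1,0,0)\to(\tau_0,0,0)\to(\tau_0,a,0)\to(\tau_0,a,b).$$

When the row gain is 0, equation (2) makes $\pi_d$ an exponential family in the column gain. When the column gain is 0, we have $\pi_d(j)\propto\exp(-C_{dj}/\tau)$ for every row gain. So the first three segments have total length at most $2m$.

If $ab=0$, take $\tau_0=\epsilon_P^*$. The last segment has length at most $m$, which proves (i).

Otherwise take $\tau_0$ large. At a point of the last segment with column gain $b'$, equation (2) gives

$$\ln\pi_d(j)=b'\ln\theta_j+\text{const}+O(\|C\|_\infty/\tau_0).$$

For large $\tau_0$ the posterior is thus within $1/8$ of an exponential family, and this segment has at most $4m$ reversals. The first three segments together also have at most $4m$. Finish along the ray to $\epsilon^*$. Joining these three parts adds at most two reversals. This proves the last assertion, and Propositions 4 and 5 give (ii) and (iii). □

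**Remark:** The logarithms of the two bounds in (iii) agree up to a constant factor when $\max(n,m)\ge\min(n,m)^2$. In general they differ by a factor $O(\ln\min(n,m))$, which we have not removed.

## 3 Additional Examples

### 3.1 Setup

Suppose now that $\eta$ and $\theta$ are uniform, so that $\Lambda=\ln(nm)$ and $\eta_d=1/n$. For every cost, the path in Theorem 6 has $O(nm\ln(nm)/(1-ab)^2)$ reversals if $ab<1$, and $O(m+n\ln n)$ if $ab=1$.

That path is a detour. It raises $\epsilon_P$ until the cost is almost irrelevant, sets the gains there, and returns along a ray. We show that, in the interior of the cube, only paths along rays can have a polynomial guarantee for all costs.

### 3.2 Results

**Proposition 7.** *Let $\gamma:[0,1]\to(0,\infty)^3$ be a path that is not contained in a ray, and let $q\ge2$ and $J\ge1$ satisfy (5). There are an $n\times m$ problem with uniform marginals and a datum $d$ such that $\mathrm{Rev}_d(\gamma)\ge q^J$.*

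*Proof.* On $\gamma$, the parameter $\tau$ is bounded and both gains lie in some interval $[\kappa_0,1-\kappa_0]$ with $\kappa_0>0$. At least one gain, call it $\kappa$, is not constant.

**Step 1: the network.** The core has one row and one column, with cost 0. On the side of $\kappa$, add two nodes whose single parent is the opposite core node, at costs $L$ and 0. If the network is respected, their signal is $\kappa+o(1)$, so it crosses a fixed interval.

Copy this signal to the smaller side if necessary. Then add $J$ folds, the final copy if needed, the row $d$ and any remaining nodes, as in Step 3 of Theorem 3. Condition (5) leaves room for these nodes. All parent costs have the form $Lc_{xy}$ with $c_{xy}$ independent of $L$. It remains to make the learners on $\gamma$ respect the network with uniform weights.

**Step 2: separating layers by costs.** We define a cost $\bar C$ and continuous functions $\bar\phi_x$ on $\gamma$, starting with $\bar C=0$ and $\bar\phi=0$ on the core. For $x\in V_k$, set $\bar C_{xy}=D_k+c_{xy}$ for parents $y$, and $\bar C_{xy}=D_k+G_k$ for the other earlier nodes. Put

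$$\bar\phi_x=\kappa_x\min_{y\text{ parent of }x}(\bar C_{xy}-\bar\phi_y).$$

Choose $G_k$ so large that every earlier non-parent gives a value exceeding this minimum by at least 1, throughout $\gamma$. This choice does not depend on $D_k$.

For an earlier node $y$, we have $\bar C_{xy}-\bar\phi_x\ge\kappa_0D_k-O(1)$ as $D_k\to\infty$. Choose $D_k$ so large that this exceeds the minimum defining $\bar\phi_y$ by at least 1, for every such $y$. After the last layer,

$$\bar\phi_x=\kappa_x\min_y(\bar C_{xy}-\bar\phi_y)$$

for every node $x$, and all non-parents miss the minimum by at least 1.

**Step 3: the true plan.** Take $C=L\bar C$ and uniform marginals. By (2),

$$\|\phi-L\bar\phi\|_\infty\le(1-\kappa_0)\big(\|\phi-L\bar\phi\|_\infty+2\tau\ln N\big).$$

So $\phi-L\bar\phi$ is bounded independently of $L$. Each non-parent therefore receives at most a fraction $\exp((O(1)-L)/\tau)$ of a node's mass. For large $L$ the network is respected along $\gamma$. The offsets $LD_k$ are common within layers, so Lemma 2 and Step 3 of Theorem 3 apply. □

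In this example the datum has probability $1/n$. Exponentially many reversals along a prescribed interior path thus require neither a rare observation nor an extreme prior.
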